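# LOWER BOUNDS FOR THE INNER CONJUGATE GRADIENT ITERATION IN THE BANK–WELFERT–YSERENTANT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The saddle point iteration of Bank, Welfert and Yserentant treats an approximate Schur complement system by preconditioned conjugate gradients. Its convergence theorem assumes an inner accuracy that cannot be observed directly, so in practice one fixes the number of inner steps or tests the residual. We show that both rules can cause divergence, and we determine how strict they must be in the worst case. Let α be the contraction number of the iteration for the leading block, and let μ be the condition number of the preconditioned exact Schur complement. For $\alpha\ge\alpha_0>1/2$, a number of inner steps of order $\sqrt{\mu/(1-\alpha)}$, or a residual tolerance of the reciprocal order, is necessary and sufficient, with constants depending only on $\alpha_0$. For problems that decouple in the eigenspaces of the inner iteration, one inner step always suffices if and only if $\alpha\le1/2$.

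**Key words.** Saddle point problems, inner and outer iterations, conjugate gradient method, stopping criteria, lower bounds.

**AMS subject classifications.** 65F10, 65N22.

## 1. Introduction

We study an inner-outer iteration for the linear system

$$\begin{bmatrix}A&B^t\\B&0\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix},\tag{1.1}$$

where $A$ is symmetric positive definite of order $n$ and the $m\times n$ matrix $B$ has rank $m$. Let $\hat A$ and $G$ be symmetric positive definite preconditioners of orders $n$ and $m$, and put

$$C=BA^{-1}B^t,\qquad H=B\hat A^{-1}B^t .$$

One step of the method of Bank, Welfert and Yserentant [1] forms $r=f-Ax-B^ty$ and $c=B(x+\hat A^{-1}r)-g$, computes an approximate solution $\hat d$ of $Hd=c$, and sets

$$x\leftarrow x+\hat A^{-1}(r-B^t\hat d),\qquad y\leftarrow y+\hat d.\tag{1.2}$$

As in [1, section 4], $\hat d$ comes from the conjugate gradient (CG) method with the fixed preconditioner $G$. We start CG from zero and assume exact arithmetic.

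For $\alpha<1$ and $\mu\ge1$, let $\mathcal M(\alpha,\mu)$ be the class of problems $(A,B,\hat A,G)$, of any dimensions, with

$$\|I-\hat A^{-1/2}A\hat A^{-1/2}\|\le\alpha,\qquad \operatorname{cond}(G^{-1}C)\le\mu .$$

Here cond is the ratio of the extreme eigenvalues. We write

$$\kappa=\operatorname{cond}(G^{-1}H),\qquad \Lambda=\sqrt{\mu/(1-\alpha)} .$$

By [1, Theorem 4.1], $\kappa\le\mu(1+\alpha)/(1-\alpha)\le2\Lambda^2$. By [1, Theorem 4.3], the iteration converges with rate at most $\max(\alpha,2\beta/(1-\beta))$ if all inner solves satisfy

$$\|d-\hat d\|_H\le\beta\|d\|_H,\qquad\beta<1/3.\tag{1.3}$$

Since $d$ is unknown, two substitutes for (1.3) are suggested in [1]. One is to take a fixed number $s$ of CG steps. The other is to stop at the first step with

$$\|c-H\hat d\|_{G^{-1}}\le\eta\|c\|_{G^{-1}},\qquad 0<\eta<1.\tag{1.4}$$

These rules reduce the $H$-norm of the inner error by the factors $2\exp(-2s/\sqrt\kappa)$ and $\eta\sqrt\kappa$, respectively, or better. Each of the conditions

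$$s\ge0.9\sqrt\kappa,\qquad s\ge2\Lambda,\qquad\eta\le1/(5\Lambda)\tag{1.5}$$

therefore guarantees convergence. We ask how far they can be relaxed.

For *stationary* inner iterations much less is needed. Any convergent inner iteration whose error propagation matrix has no negative eigenvalues will do [1, Theorem 2.6], for instance a single damped Richardson step. Tong and Sameh [10] replaced $1/3$ by $1/(1+2\alpha)$, which is best possible by [1, Theorem 3.1]. Further estimates are due to Zulehner [11], Chen and Wu [2] and Notay [7]. Peters, Reichelt and Reusken [8] give another analysis of the method and apply it to the Stokes equations. For the related inexact Uzawa method, Hu and Zou [5] and Ito, Xiang and Zou [6] obtain convergence with a single steepest descent step for $H$, provided that the step is damped.

We know of no published lower bound for (1.2) with CG as inner iteration. The divergent example in [1, Theorem 3.1] overcorrects, so that $d-\hat d=-\beta d$, and CG never does this. Since CG minimizes the inner error, one might expect it to be at least as safe as a damped Richardson step. We show that it is not.

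In section 3 we give, for every $s$, an explicit divergent example with $\kappa\le19s^2$ and $\alpha<0.99$. Thus the first condition in (1.5) cannot be relaxed by a factor of four. A second example, with no bound on κ, diverges for an open set of problems and initial errors.

In sections 4 and 5 we prove that the other two conditions in (1.5) are necessary up to constants depending only on $\alpha_0$, for all $\alpha\ge\alpha_0>1/2$ and all $\mu\ge1$. This includes $\mu=1$, where the preconditioner is the exact Schur complement. With the rule (1.4), divergence can occur for all initial errors outside a set of directions of arbitrarily small measure.

The number $1/2$ is explained in section 2. Call a problem *decoupled* if, in suitable bases, $A,\hat A,B,G$ are simultaneously block diagonal and $G$ is a multiple of $H$ on each block. The extremal case $\hat A=(1-\alpha)^{-1}A$ of [1, section 3] is decoupled for all $B$ and $G$. For decoupled problems with $\alpha\le1/2$ we prove convergence for any positive number of CG steps. The examples of section 4 are decoupled, so this threshold is exact.

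We do not settle the range $\alpha\le1/2$ for problems that are not decoupled. Our examples are algebraic, and we make no claim of divergence for a particular finite element discretization.

## 2. Analysis of the Error Propagation

The method is invariant under changes of basis in $\mathbb R^n$ and $\mathbb R^m$, so we may assume

$$\hat A=I,\qquad B=[\,I\ \ 0\,],\qquad H=I.$$

A problem is then given by a symmetric matrix $E=I-A$ with $\|E\|\le\alpha$ and a positive definite matrix $K=G^{-1}$ with $\operatorname{cond}(K)=\kappa$. The inner error $d-\hat d$ after $s$ CG steps is

$$S_s(d)=d-\Pi d,$$

where Π is the orthogonal projection onto $\operatorname{span}(Kd,\dots,K^sd)$.

From now on $(x_k,y_k)$ is the exact solution minus the $k$th iterate, and $w_k=d_k-\hat d_k$. Then (1.2) becomes

$$d_k=y_k-BEx_k,\qquad y_{k+1}=BEx_k+w_k,\qquad x_{k+1}=Ex_k-B^ty_{k+1}.\tag{2.1}$$

In particular $Bx_{k+1}=-w_k$. Write $x_{k+1}=-(w_k,z_k)$, which also defines $w_{-1}$ and $z_{-1}$, and partition $E$ accordingly. We obtain

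$$\begin{aligned}z_k&=E_{21}w_{k-1}+E_{22}z_{k-1},\\ d_{k+1}&=w_k+E_{11}(w_k-w_{k-1})+E_{12}(z_k-z_{k-1}).\end{aligned}\tag{2.2}$$

Initial errors correspond one to one to triples $(w_{-1},z_{-1},d_0)$. The transfer function

$$T(\lambda)=E_{11}+E_{12}(\lambda I-E_{22})^{-1}E_{21}\tag{2.3}$$

satisfies $C^{-1}=I-T(1)$, because this is the Schur complement of $A_{22}$ in $A$.

Let $t_1<\dots<t_r$ be the distinct eigenvalues of $K$, and let $d^{(i)}$ be the component of $d$ in the $i$th eigenspace $Y_i$. The next lemma shows that in each eigenspace CG either acts like a damped step or leaves an error controlled by the lower eigenspaces.

**Lemma 2.1.** *Let $s\ge1$ and $w=S_s(d)$. For each $i$ one can write $w^{(i)}=\lambda d^{(i)}+\zeta$ with*

$$0\le\lambda\le1-\frac1\kappa,\qquad\|\zeta\|^2\le\frac14\sum_{j<i}\|d^{(j)}\|^2 .$$

*Proof.* We may assume $w\ne0$. Then $w=p(K)d$, where $p(0)=1$ and $p$ is the orthogonal polynomial of degree $s$ for the weights $t_j\|d^{(j)}\|^2$. Its zeros are simple and lie in $(t_1,t_r)$. Let $t_*$ be the smallest zero and write $p(t)=(1-t/t_*)q(t)$, so that $0<q\le1$ on $[0,t_*]$.

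If $t_i\le t_*$, take $\zeta=0$ and $\lambda=p(t_i)\in[0,1-t_i/t_*]$.

If $t_i>t_*$, take $\lambda=0$ and put $\tau_j=t_j/t_*$. The relation $(w,Kq(K)d)=0$ reads

$$\sum_{\tau_j>1}\tau_j(\tau_j-1)q(t_j)^2\|d^{(j)}\|^2=\sum_{\tau_j<1}\tau_j(1-\tau_j)q(t_j)^2\|d^{(j)}\|^2 .$$

The left side is at least $(\tau_i-1)^2q(t_i)^2\|d^{(i)}\|^2=\|w^{(i)}\|^2$. The right side is at most $\frac14\sum_{j<i}\|d^{(j)}\|^2$. □

In the present coordinates, a problem is decoupled if $\mathbb R^n$ is an orthogonal sum of spaces $X_i$ with $EX_i\subset X_i$ and $B^tY_i\subset X_i$. The following proof goes through the eigenspaces in increasing order, as in Raydan's analysis [9] of the Barzilai–Borwein method.

**Theorem 2.2.** *Let the problem be decoupled with $\|E\|\le\alpha\le1/2$. If every outer step uses at least one CG step, then for every initial error*

$$\limsup_{k\to\infty}\|(x_k,y_k)\|^{1/k}\le q:=\max\Big(1-\frac{1-2\alpha}{\kappa}-\frac{\alpha}{\kappa^2},\ \alpha+\frac{\kappa-1}{2\kappa-1}\Big)<1 .$$

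*Proof.* Let $x,y$ be the components of the error in $X_i,Y_i$, and put

$$V_i=\max(\|y\|,\nu\|x\|),\qquad\nu=\kappa/(2\kappa-1).$$

Note that $\alpha<\nu\le1$. By (2.1) and Lemma 2.1, the components after one step are

$$\begin{aligned}y^+&=\lambda y+(1-\lambda)BEx+\zeta,\\ x^+&=(I-(1-\lambda)B^tB)Ex-\lambda B^ty-B^t\zeta .\end{aligned}$$

As $B^tB$ is an orthogonal projection,

$$\begin{aligned}\|y^+\|&\le\big(1-(1-\lambda)(1-\alpha/\nu)\big)V_i+\|\zeta\|,\\ \nu\|x^+\|&\le(\alpha+\lambda\nu)V_i+\|\zeta\| .\end{aligned}$$

Both coefficients are at most $q$, because $\lambda\le1-1/\kappa$. Moreover $\|d^{(j)}\|\le2V_j$. Hence

$$V_i^+\le qV_i+\sum_{j<i}V_j .$$

The matrix of these inequalities is nonnegative and triangular, with spectral radius $q$. □

## 3. Two Explicit Examples

We begin with $n=m=2$, $s=1$ and $K=\operatorname{diag}(1,L)$. For $d=(a,b)\neq0$,

$$S_1(d)=\frac{(L-1)ab}{a^2+L^2b^2}\,(Lb,-a).\tag{3.1}$$

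A vector $w\ne0$ equals $S_1(d)$ if and only if

$$(w,d-w)=0,\qquad(w,Kd)=0.\tag{3.2}$$

Given independent vectors $w_k=(u_k,-v_k)$, $k=1,2$, with $u_k,v_k>0$, define ρ and $L$ by

$$\begin{aligned}\rho\|w_1\|^2&=\|w_2\|^2-(w_1,w_2),\\ (L-1)(v_1+v_2)&=\rho\|w_1\|^2/v_1-\|w_2\|^2/v_2 .\end{aligned}\tag{3.3}$$

Suppose that $\rho>1$ and $L>1$, and define $d_1,d_2$ and $E$ by

$$d_k=\frac{\|w_k\|^2}{L-1}\Big(\frac L{u_k},\frac1{v_k}\Big),\qquad Ew_1=d_2-w_1,\qquad Ew_2=\rho d_1 .$$

The pairs $(d_k,w_k)$ satisfy (3.2), and the first equation of (3.3) makes $E$ symmetric.

Start (2.2) with $w_{-1}=-w_2/\rho$ and $w_0=0$. It produces $d_1,w_1,d_2,w_2$ and then

$$d_3=w_1+w_2+\rho d_1-d_2 .$$

By the second equation of (3.3), the second component of $d_3$ vanishes, so $w_3=0$. With $d_0=-d_3/\rho$ we have a run in which the error is multiplied by $-\rho$ every three steps.

Our first example is $w_1=(13,-1)$, $w_2=(21,-7)$. It gives

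$$\rho=\frac{21}{17},\qquad L=\frac{37}2,\qquad E=\begin{bmatrix}2519/2730&23/70\\23/70&-51/70\end{bmatrix},\qquad\|E\|<0.99.\tag{3.4}$$

To pass from one CG step to $s$ steps we use a polynomial mapping of the spectrum. This device comes from the theory of orthogonal polynomials (Geronimo and Van Assche [4]). Colbrook, Stepaniants and Townsend [3] use it to lift counterexamples to Forsythe's conjecture. We prove the form we need, including the condition number.

**Lemma 3.1.** *Let $K_0=\operatorname{diag}(\tau_1,\tau_2)$ with $0<\tau_1<\tau_2<1$, and let $s\ge1$. There are a positive diagonal matrix $K$ of order $2s$ with $\operatorname{cond}(K)\le s^2/\tau_1$, and an isometry $J:\mathbb R^2\to\mathbb R^{2s}$ with one nonzero entry in each row, such that*

$$S_s(Jd)=JS_1(d)\quad\text{for all }d .$$

*Here $S_s$ refers to $K$ and $S_1$ to $K_0$.*

*Proof.* Let $R$ be the polynomial of degree $s$ with $R(\sin^2\phi)=\sin^2s\phi$. The equation $R(t)=\tau_i$ has $s$ roots $t_{ij}$ in $(0,1)$. Since $R(t)\le s^2t$ on this interval, $t_{ij}\ge\tau_1/s^2$. Put $K=\operatorname{diag}(t_{ij})$, and let row $(i,j)$ of $J$ have the entry $(\tau_i/(s^2t_{ij}))^{1/2}$ in column $i$. Then $R(K)J=JK_0$.

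Differentiating $R(t)-\tau_i=-\tau_i\prod_j(1-t/t_{ij})$ at zero gives $s^2=\tau_i\sum_j1/t_{ij}$. Hence $J^tJ=I$. By Newton's identities, the sums $\sum_jt_{ij}^{\,l-1}$ do not depend on $i$ for $1\le l\le s$. For these $l$, the matrix $J^tK^lJ$ is therefore a multiple of $K_0$.

Let $w=S_1(d)=d-\omega K_0d$. Since $R(0)=0$, the vector $Jd-Jw=\omega R(K)Jd$ lies in the span of $K^lJd$, $1\le l\le s$. Also $Jw$ is orthogonal to this span, because $(w,K_0d)=0$. □

**Theorem 3.2.** *For every $s\ge1$ there is a problem with $n=m=2s$, $\|E\|<0.99$ and $\kappa\le19s^2$ on which the iteration with $s$ CG steps multiplies a certain nonzero initial error by $-21/17$ every three outer steps. All inner solves of this run satisfy $\|d-\hat d\|_H\le\frac89\|d\|_H$.*

*Proof.* Scaling the preconditioner does not affect CG, so we may apply Lemma 3.1 with $K_0=\operatorname{diag}(1/19,37/38)$. Replace the matrix $E$ of (3.4) by $JEJ^t$. The vectors $Jd_k$ and $Jw_k=S_s(Jd_k)$ satisfy (2.2). The ratios $\|w_k\|/\|d_k\|$ for $k=1,2,3$ are $0.771\ldots$, $0.885\ldots$ and $0$. □

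This theorem concerns one initial error. To obtain open sets we use the following notion. Let Φ be a map with $\Phi(tv)=t\Phi(v)$ for real $t\ne0$. Call a closed cone $\mathcal K=-\mathcal K\neq\{0\}$ *trapping* if, on $\mathcal K\setminus\{0\}$,

* Φ is continuous and takes values in the interior of $\mathcal K$, and
* $|\ell(\Phi(v))|>|\ell(v)|>0$ for some fixed linear functional ℓ.

The section $\mathcal K\cap\{\ell=1\}$ is compact. Hence all nonzero orbits in $\mathcal K$ grow geometrically. For the same reason, $\mathcal K$ remains trapping under continuous homogeneous perturbations of Φ that are uniformly small on this section.

**Theorem 3.3.** *For every $s\ge1$ there is a nonempty open set of pairs, each consisting of a problem with $n=m=s+1$, $\|E\|<0.97$ and an initial error, for which the iteration with $s$ CG steps diverges geometrically.*

*Proof.* First let $s=1$, and take $w_1=(18,-1)$, $w_2=(30,-14/3)$. Then $\rho=3394/2925$ and $L=11671/357$. All matrices below are rational, and we display their entries with errors less than $10^{-3}$. We have

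$$E_0:=E\approx\begin{bmatrix}0.783341&0.404685\\0.404685&0.051696\end{bmatrix},\qquad\|E_0\|<0.964,$$

and $d_3\neq0$. Differentiating (3.1) at $d_1,d_2,d_3$ gives

$$D_1\approx\begin{bmatrix}0.960481&0.010802\\-0.107051&0.096913\end{bmatrix},\qquad D_2\approx\begin{bmatrix}0.901784&0.227440\\-0.287512&0.713368\end{bmatrix}$$

and $D_3=\operatorname{diag}(0,1-L)$.

Let $\Phi(w_{-1},w_0)=(w_2,w_3)$ be the map for three steps. Its derivative along the cycle is found from

$$\dot w_{k+1}=D_{k+1}\big((I+E_0)\dot w_k-E_0\dot w_{k-1}\big).$$

The first component of $\dot w_3$ is zero, which accounts for one zero eigenvalue. On the other three coordinates the derivative is approximately

$$\begin{bmatrix}-1.260&-0.639&0.339\\0.198&0.111&0.027\\-0.071&-0.454&-0.019\end{bmatrix}.$$

By homogeneity, $(30,-14/3,0)$ is an exact eigenvector with eigenvalue $-\rho$. Modulo this vector, the derivative acts on the last two coordinates by approximately

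$$\begin{bmatrix}0.012&0.080\\-0.454&-0.019\end{bmatrix},$$

a matrix whose row sum norm is below $1/2$. Thus the direction of the cycle is an attracting fixed point of the map induced on projective space. Since $\rho>1$, it has arbitrarily narrow trapping conical neighborhoods.

For $s>1$ let $W$ be the $(s-1)\times2$ matrix with all rows equal to $(1,0)$. Take

$$E=\begin{bmatrix}E_0&\varepsilon W^t\\\varepsilon W&0\end{bmatrix},\qquad K=\operatorname{diag}(1,L,N,2N,\dots,(s-1)N),$$

with $\varepsilon>0$ so small that $\|E\|<0.97$. Split $d=(d',d'')$ accordingly, and suppose that $d'\ne0$ and that no entry of $d''$ vanishes. The space defining $S_s(d)$ is spanned by

$$(K/N)^ld\quad(1\le l<s),\qquad K\prod_{j=1}^{s-1}\Big(I-\frac K{jN}\Big)d .$$

As $N\to\infty$, the first $s-1$ vectors tend to a Vandermonde basis of the added coordinates, and the last tends to $(\operatorname{diag}(1,L)d',0)$. Hence $S_s(d)\to(S_1(d'),0)$, locally uniformly for such $d$.

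With this limit as inner solver, the added components of each computed $w_k$ vanish. The cycle therefore persists, and its derivative acquires only zero eigenvalues. On the cycle, every entry of $d_{k+1}''$ is ε times the first component of $w_k-w_{k-1}$, which is nonzero. A sufficiently narrow trapping cone for the limit is thus trapping for large $N$.

Fix such an $N$. For every $s\ge1$ the spanning vectors are independent near the cycle, so the first step and the map Φ depend continuously on the data and on the error. This gives the open set. □

## 4. A Fixed Number of Conjugate Gradient Steps

We now treat all $\alpha>1/2$ and all $\mu\ge1$. In this section and the next, fix $\alpha_0\in(1/2,1)$ and a number θ with

$$1/2<\theta<\min(\alpha_0,5/9).$$

Put $\sigma_k=\theta+\dots+\theta^k$. Since $\theta>1/2$, we can fix an even $P\ge4$ with $\sigma_{P-1}>1$.

The mechanism can be seen in the scalar case $E=\theta$ of (2.2). Let $w_{-1}=-1$, and let an exact inner solve give $w_0=0$. If the following inner solves make no progress, then $w_k=\sigma_k$. One exact solve in every $P$ steps therefore multiplies the error by $-\sigma_{P-1}$. We have to make CG follow this schedule by itself.

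We first convert bounds in terms of κ into bounds in terms of Λ.

**Lemma 4.1.** *Let $0<c_1<1$, and let $K$ and an inner stopping rule be given. Suppose that (2.1) diverges for some initial error*

*(a) for some symmetric $E$ with $\|E\|\le\alpha_0$, and*

*(b) for each $t\in[0,1]$, for some symmetric $E$ with*

$$I-T(1)=Q_t:=(1-\alpha_0)(K/\|K\|)^t,$$

$$E\ge-(1-c_1)I,\qquad E_{22}\le(1-c_1)I,\qquad\|E_{21}\|\le1 .$$

*Then one of these problems belongs to $\mathcal M(\alpha,\mu)$ whenever $\alpha_0\le\alpha<1$, $\mu\ge1$ and $\kappa\le c_2\Lambda^2$. The constant $c_2>0$ depends only on $\alpha_0$ and $c_1$.*

*Proof.* In (b), $A_{22}\ge c_1I$ and the Schur complement is $Q_t$. Thus $A$ is positive definite and

$$A^{-1}=\operatorname{diag}(0,A_{22}^{-1})+YQ_t^{-1}Y^t,\qquad Y=\begin{bmatrix}I\\-A_{22}^{-1}A_{21}\end{bmatrix}.$$

Define $c_3$ by $1/c_3=1/c_1+(1+c_1^{-2})/(1-\alpha_0)$. Then $\|A^{-1}\|\le\kappa^t/c_3$, and so

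$$\|E\|\le1-c_3\kappa^{-t},\qquad\operatorname{cond}(KC)=\kappa^{1-t}.$$

Put $c_2=c_3(1-\alpha_0)/2$. If $1-\alpha\ge c_3$, use (a), for which $\operatorname{cond}(KC)\le2\kappa/(1-\alpha_0)\le\mu$. Otherwise use (b) with $\kappa^t=\min(\kappa,c_3/(1-\alpha))$. Then $\|E\|\le\alpha$ and $\kappa^{1-t}=\max(1,\kappa(1-\alpha)/c_3)\le\mu$. □

For $\rho>1$ let $\mathcal S_\rho$ be the $P$-dimensional space of real sequences $(u_k)_{k\in\mathbb Z}$ with $u_{k+P}=-\rho u_k$. The shift $(Zu)_k=u_{k+1}$ satisfies $Z^P=-\rho$ on this space. For $|\gamma|<1$ the operator $Z-\gamma$ is therefore invertible, and its inverse is smooth in ρ in the coordinates $u_0,\dots,u_{P-1}$.

A function $T(\lambda)=T(\infty)+\sum_lr_l/(\lambda-\gamma_l)$ with $r_l\ge0$ and $|\gamma_l|<1$ is the transfer function (2.3) of the arrowhead matrix with

$$E_{11}=T(\infty),\qquad E_{21}=(\sqrt{r_l})_l,\qquad E_{22}=\operatorname{diag}(\gamma_l).$$

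For this matrix and $w\in\mathcal S_\rho$, the equations (2.2) are solved by

$$z=(Z-E_{22})^{-1}E_{21}w,\qquad d=Z^{-1}\big(w+(1-Z^{-1})T(Z)w\big).\tag{4.1}$$

Fix distinct $\gamma_1,\dots,\gamma_{P-1}\in(0,1/2)$ and set

$$T_1=\theta+\delta^2\psi,\qquad T_2=-\delta+\delta^2\psi,\qquad\psi(\lambda)=\sum_{l=1}^{P-1}\frac1{\lambda-\gamma_l}.$$

The terms $\delta^2\psi$ do not cause the divergence. Their positive residues will leave room to adjust $C$.

**Lemma 4.2.** *For all sufficiently small $\delta>0$ there are $\rho>1$ and $u,v\in\mathcal S_\rho$ with the following property. Let $a$ and $b$ be the sequences $d$ given by (4.1) for $(T_1,u)$ and $(T_2,v)$. Then, for $K=\operatorname{diag}(1,\delta^{-3})$ and all $k$,*

$$S_1(a_k,b_k)=(u_k,v_k)\ne0 .$$

*Proof.* Write $v_k=\delta\xi_k$ for even $k$ and $v_k=\delta^2\xi_k$ for odd $k$. The unknowns are $u_0,\dots,u_{P-1}$ and $\xi_0,\dots,\xi_{P-1}$. We set $\rho=u_{P-1}$, so that $u_{-1}=-1$. By (4.1),

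$$\begin{aligned}a_k&=(1+\theta)u_{k-1}-\theta u_{k-2}+O(\delta^2),\\ b_k&=(1-\delta)v_{k-1}+\delta v_{k-2}+O(\delta^3).\end{aligned}$$

The conditions (3.2) take the form

$$u_k(a_k-u_k)=O(\delta^2)\qquad(0\le k<P),\tag{4.2}$$

$$u_ka_k+\xi_k\chi_k=O(\delta)\qquad(1\le k\le P),\tag{4.3}$$

where $\chi_k=\xi_{k-1}$ for odd $k$ and $\chi_k=\xi_{k-1}+\xi_{k-2}$ for even $k$. All remainders are smooth in δ and in the unknowns, also at $\delta=0$. It suffices to impose each condition over one period. We exhibit a nondegenerate solution for $\delta=0$.

The equations (4.2) then involve only $u$. They are solved by $u_0=0$ and $u_k=\sigma_k$ for $1\le k<P$, with $\rho=\sigma_{P-1}>1$ and $a_0=-\sigma_P/\rho\ne0$. Up to nonvanishing factors, near this solution they are the triangular linear system $u_0=0$, $u_k=a_k$ $(1\le k<P)$. Their Jacobian with respect to $u$ is thus nonsingular.

We look for a solution of (4.3) with all $\xi_k\ne0$. After the equations with even index are divided by $\xi_k$, the system reads

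$$\xi_{k-2}\,\xi_{k-1}=-\sigma_{k-1}^2,\qquad\xi_{k-2}+\xi_{k-1}=\begin{cases}0,&k=P,\\-\sigma_k^2/\xi_k,&k<P,\end{cases}$$

for $k=P,P-2,\dots,2$. Solve these pairs in the order listed. Each prescribes the sum of two numbers and a negative product, so it has a real solution with $\xi_{k-2}>0>\xi_{k-1}$. The Jacobian with respect to ξ is block triangular, and its diagonal blocks have determinants $\pm(\xi_{k-2}-\xi_{k-1})\neq0$.

The full Jacobian is therefore nonsingular, and the implicit function theorem applies. □

**Theorem 4.3.** *For each $\alpha_0\in(1/2,1)$ there is $c_0>0$ with the following property. If $\alpha_0\le\alpha<1$, $\mu\ge1$ and*

$$1\le s\le c_0\sqrt{\mu/(1-\alpha)},$$

*then there are a decoupled problem in $\mathcal M(\alpha,\mu)$ and an initial error for which the iteration with $s$ CG steps diverges geometrically.*

*Proof.* As $\delta\to0$, the norms of the arrowhead matrices of $T_1$ and $T_2$ tend to limits at most θ. Fix $\delta<1$ so small that these norms are at most $\alpha_0$ and Lemma 4.2 applies. Let $w_k=(u_k,v_k)$ and $d_k=(a_k,b_k)$.

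Lemma 3.1 with $K_0=\operatorname{diag}(\delta^3/2,1/2)$ gives $K$ and $J$ with

$$\kappa\le2\delta^{-3}s^2,\qquad S_s(Jd_k)=Jw_k .$$

Attach to the coordinate $(i,j)$ of $\mathbb R^{2s}$ a copy of the arrowhead matrix of $T_i$, and let $E$ be the direct sum of these copies. The $(i,j)$ components of $Jw$ and $Jd$ are the same multiple of the $i$th components of $w$ and $d$. Hence (4.1) holds in every block, and we have a run whose error is multiplied by $-\rho$ every $P$ steps. This proves hypothesis (a) of Lemma 4.1.

For (b), we change $T(1)$ without changing $T(Z)$. For $1/2<\gamma_0<1$ let

$$\varphi(\lambda)=\frac{\lambda^P+\rho}{1+\rho}\prod_{l=0}^{P-1}\frac{1-\gamma_l}{\lambda-\gamma_l}.$$

Then $\varphi(1)=1$, while $\varphi(Z)=0$ on $\mathcal S_\rho$. The residue at $\gamma_0$ is positive. As $\gamma_0\to1$, all residues and $\varphi(\infty)$ tend to zero.

Let $q\in(0,1-\alpha_0]$ be the diagonal entry of $Q_t$ for the coordinate $(i,j)$. In this block replace $T_i$ by

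$$T=T_i+X\varphi,\qquad X=1-T_i(1)-q .$$

The Schur complement $1-T_i(1)$ lies in $[1-\alpha_0,1+\alpha_0]$, so $0\le X\le2$. We have $1-T(1)=q$ and $T(Z)=T_i(Z)$.

If $\gamma_0$ is close to 1, all residues of $T$ are nonnegative for every $X\in[0,2]$, because those of $T_i$ equal $\delta^2$. Thus $T$ has an arrowhead matrix, and by (4.1) the sequences $Jw$ and $Jd$ still give a divergent run. As $\gamma_0\to1$, this matrix tends, uniformly in $X$, to the direct sum of the previous matrix and the number 1. We can therefore fix $\gamma_0$, independently of $s$ and $t$, such that (b) holds with $c_1=\min(1-\gamma_0,(1-\alpha_0)/2)$.

All these problems are decoupled. Lemma 4.1 gives the theorem with $c_0=(c_2\delta^3/2)^{1/2}$. □

By (1.5), the smallest fixed number of CG steps that is safe on $\mathcal M(\alpha,\mu)$ thus lies between $c_0\Lambda$ and $\lceil2\Lambda\rceil$ for $\alpha\ge\alpha_0$. Taking μ large and using Theorem 2.2, we also obtain the exact threshold.

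**Corollary 4.4.** *Let $s\ge1$ and $0\le\alpha<1$. The iteration with $s$ CG steps converges for all decoupled problems with $\|E\|\le\alpha$ and all initial errors if and only if $\alpha\le1/2$.*

Theorem 4.3 has a consequence for the work estimate in [1, section 4]. There $\hat A^{-1}$ consists of $l$ cycles of a basic iteration, and $l=1$ is recommended when the contraction number $\alpha_1$ of one cycle is small. Suppose instead that $\alpha_1$ is close to 1, that $s$ is fixed in advance from the contraction number and μ alone, and that every outer step is charged for $s$ CG steps.

For $l=1$, a safe $s$ exceeds $c_0\sqrt{\mu/(1-\alpha_1)}$. The worst-case outer rate is at least $\alpha_1$, as an eigenvector of $E$ in the kernel of $B$ shows. This amounts to at least a constant times $\sqrt\mu\,(1-\alpha_1)^{-3/2}$ cycles per digit. For $l=\lceil1/(1-\alpha_1)\rceil$ one has $\alpha\le1/2$, and $s=\lceil2\sqrt{2\mu}\rceil$ gives an outer rate of at most $1/2$. The cost is then $O(\sqrt\mu\,(1-\alpha_1)^{-1})$. In this setting the recommendation does not extend to slow basic iterations.

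## 5. Termination by the Residual

The test (1.4) reads $\|w\|_K\le\eta\|d\|_K$. After a change of basis that makes $G=I$, the examples below also apply to a test of the Euclidean residual.

We take $m=2$, so that CG either stops after one step or returns $w=0$ after two. For $\delta>0$ put

$$K=\operatorname{diag}\big(1,(\delta\eta)^{-2}\big),\qquad E_0=\theta\,\frac{hh^t}{\|h\|^2},\qquad h=(1,F\delta/\theta),\tag{5.1}$$

where $F=0.9\,\sigma_P\,\theta^{1-P}$. Write $d=(a,\delta\chi)$ and $w=(u,\delta\xi)$. For $\chi\ne0$, formula (3.1) for one CG step becomes

$$u=\omega a,\qquad\xi=-\omega\,\frac{\eta^2a^2}{\chi},\qquad\omega=\frac{(1-\delta^2\eta^2)\chi^2}{\chi^2+\delta^2\eta^4a^2},\tag{5.2}$$

and it gives $\|w\|_K/\|d\|_K=\eta\,\omega|a|/|\chi|$. Hence

$$\text{CG stops after one step if and only if }\ \omega|a|\le|\chi|.\tag{5.3}$$

For $E=E_0$, the recursion (2.2) is

$$a_{k+1}=u_k+\theta\Delta_k,\qquad\chi_{k+1}=\xi_k+F\Delta_k,\tag{5.4}$$

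where

$$\Delta_k=\frac{u_k-u_{k-1}+\delta^2F(\xi_k-\xi_{k-1})/\theta}{\|h\|^2}.$$

Formulas (5.2)–(5.4) make sense for $\delta=0$ and for all $\eta\in[0,1]$. This will make our constants independent of η.

**Lemma 5.1.** *There is $\delta_0>0$ such that the following holds for $0\le\delta\le\delta_0$ and $0\le\eta\le1$. If $w_0=0$ and $|\xi_{-1}|\le|u_{-1}|\ne0$, then (5.2)–(5.4) give*

$$\omega_k|a_k|<|\chi_k|\quad(1\le k<P),\qquad\omega_P|a_P|>|\chi_P|>0,$$

*so that $w_P=0$. Moreover $|\xi_{P-1}|<|u_{P-1}|$ and $|u_{P-1}|>|u_{-1}|$.*

*Proof.* Normalize $u_{-1}=-1$. The inequalities are strict and $(\xi_{-1},\eta)$ ranges over a compact set, so it suffices to consider $\delta=0$. As long as CG stops after one step, we then have $u_k=a_k=\sigma_k$ and

$$\chi_1=F,\qquad\chi_{k}=F\theta^{k-1}-\eta^2\sigma_{k-1}^2/\chi_{k-1} .$$

Since $\theta<5/9$, the term $F\theta^{k-1}$ is at least $2.9\,\sigma_P$ for $k\le P-2$ and at least $1.62\,\sigma_P$ for $k=P-1$. It equals $0.9\,\sigma_P$ for $k=P$. By induction,

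$$\chi_k\ge2.5\,\sigma_P\ \ (k\le P-2),\qquad\chi_{P-1}\ge1.22\,\sigma_P,\qquad0.08\,\sigma_P\le\chi_P\le0.9\,\sigma_P .$$

So the test (5.3) is passed strictly for $k<P$ and fails for $k=P$, where $a_P=\sigma_P$. Finally $u_{P-1}=\sigma_{P-1}>1$ and $|\xi_{P-1}|\le u_{P-1}/1.22$. □

In the language of section 3, the cone $|\xi_{-1}|\le|u_{-1}|$ is trapping for the map that leads from one exact inner solve to the next.

**Theorem 5.2.** *For each $\alpha_0\in(1/2,1)$ there is $c_4>0$ with the following property. If $\alpha_0\le\alpha<1$, $\mu\ge1$ and*

$$c_4\sqrt{(1-\alpha)/\mu}\le\eta<1,$$

*then there is a problem in $\mathcal M(\alpha,\mu)$ with $m=2$ and $n\le4$ on which the iteration with the rule (1.4) diverges geometrically for a nonempty open set of initial errors.*

*Proof.* Use (5.1) with $\delta=\delta_0$. The vectors $d_0$ that fail (5.3) form an open set, which is nonempty by Lemma 5.1. They give $w_0=0$. Together with $|\xi_{-1}|<|u_{-1}|$, they define an open set of divergent initial errors for $E=E_0$. This proves hypothesis (a) of Lemma 4.1.

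For (b), put $X=I-E_0-Q_t$, so that $0\le X\le I$. For $0<\gamma<1$ let

$$E=\begin{bmatrix}E_0&\sqrt{1-\gamma}\,X^{1/2}\\\sqrt{1-\gamma}\,X^{1/2}&\gamma I\end{bmatrix}.$$

Then $I-T(1)=Q_t$. As $\gamma\to1$, $E$ tends to $\operatorname{diag}(E_0,I)$, uniformly in $t$ and η. For the limit matrix $z_k$ is constant and does not affect $d_k$. By Lemma 5.1 the cone

$$|\xi_{-1}|\le|u_{-1}|,\qquad\|z_{-1}\|\le|u_{-1}|$$

is then trapping.

All inequalities involved, including those that decide (5.3), are strict on the section $u_{-1}=-1$ for every $\eta\in[0,1]$. By compactness they persist for some $\gamma\in(1/2,1)$ that is independent of $t$ and η. We also choose γ so close to 1 that $E\ge-\frac12I$. Then (b) holds with $c_1=1-\gamma$, again for an open set of initial errors.

Since $\kappa=(\delta_0\eta)^{-2}$, where we may assume $\delta_0<1$, Lemma 4.1 gives the theorem with $c_4=1/(\delta_0\sqrt{c_2})$. □

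Our last result shows that divergence can be the typical behavior of such a problem.

**Theorem 5.3.** *Let $\alpha_0\in(1/2,1)$, $\eta\in(0,1)$ and $\varepsilon>0$. There is a problem with $n=m=2$ and $(1-\alpha_0)\hat A\le A\le\hat A$ on which the iteration with the rule (1.4) diverges geometrically for all initial errors on the sphere $\|x\|_{\hat A}^2+\|y\|_H^2=1$, except for a set of relative measure less than ε.*

*Proof.* Use (5.1) with $E=E_0$. By Fatou's lemma it suffices to show that almost every initial error leads to divergence for all sufficiently small δ.

Fix $(x_0,y_0)$ and let $\delta\to0$. Then $d_0$ tends to $(a_0,b_0)=y_0-\operatorname{diag}(\theta,0)x_0$. Outside a null set $a_0b_0\ne0$, and by homogeneity we may take $a_0=1$. Since $|\chi_0|\to\infty$, the first inner solve stops after one step, with $u_0\to1$ and $\xi_0\to0$. Also $\delta^2\xi_{-1}\to0$.

Put $\tau=1-u_{-1}$. As long as CG stops after one step, the limits of the subsequent quantities are

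$$a_k=1+\tau\sigma_k,\qquad\chi_1=F\tau,\qquad\chi_{k+1}=F\tau\theta^k-\eta^2a_k^2/\chi_k .$$

These are rational functions of τ. By induction, as $\tau\to0$, $\chi_k/\tau$ has a positive limit for odd $k$, and $\tau\chi_k$ has a negative limit for even $k$. Thus none of $a_k$, $\chi_k$ and $\chi_k\pm a_k$ vanishes identically. We exclude the countably many τ for which one of them vanishes or $\lim_k a_k=0$. This removes a null set of initial errors.

If $|\chi_k|>|a_k|$ held for all $k\ge1$, we would have

$$|a_{k+1}|<F|\tau|\theta^k+\eta^2|a_k| .$$

This is impossible, since $\eta<1$ and $\lim_k a_k\ne0$. So there is a first $k\ge1$ with $|\chi_k|<|a_k|$. For this $k$ we have $|\xi_{k-1}|<|u_{k-1}|$ in the limit: either $k=1$ and $\xi_0=0$, or $|\xi_{k-1}|\le\eta^2|a_{k-1}|$.

These finitely many strict inequalities persist for small δ. Then $w_k=0$ and $w_{k-1}$ lies in the trapping cone of Lemma 5.1. □

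The contraction number of this example is θ, whatever the values of δ and η. The theorem therefore also covers tolerances computed from the contraction number, such as $\eta=\alpha$ and $\eta=\alpha/(2-\alpha)$, which appear in the experiments of [1, section 5].
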